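# Polynomial Regret in Model-based Multi-agent Reinforcement Learning via Dithered Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium learning in general-sum Markov games with continuous states and actions, unknown Lipschitz dynamics and additive noise. For general noise, existing regret bounds grow exponentially with the horizon $H$, even when the dynamics are linear in known features. We propose D-MARL (Dithered Multi-Agent Reinforcement Learning), which perturbs its own copy of the data with a tiny Gaussian and plays an equilibrium of an optimistic game built from a Hellinger confidence set. For **every** known noise law, its dynamic regret after $T$ rounds is $\tilde O(\sqrt p\,dH^2\log\Lambda\sqrt T)$. Here $d$ is the number of features, $p$ is the state dimension and $\Lambda$ bounds the closed-loop Lipschitz constants. The result extends to kernel models, and remains polynomial in $H$ for the squared exponential kernel. For fixed $p$, we prove a lower bound that matches up to logarithmic factors. We also show that the earlier H-MARL algorithm can suffer linear regret for exponentially many rounds, whichever calibrated model it uses.

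## 1 Introduction

Model-based Multi-Agent Reinforcement Learning (MA-RL) saves interactions with the environment by computing equilibria in a learned simulator. Its main difficulty is that small errors in the simulator compound along a trajectory.

This difficulty is visible in the guarantee of Sessa, Kamgarpour and Krause (2022) for their H-MARL algorithm. With $N$ agents, Lipschitz dynamics and sub-Gaussian noise, they bound each agent's dynamic regret by

$$
O\Big(\big[N^{H/2}L_\pi^{H/2}(\bar\beta^HL_\sigma^H+L_f^H)+\log(1/\delta)\big]H^{3/2}\sqrt{T\mathcal I_T}\Big). \tag{1}
$$

The $L$'s are Lipschitz constants, $\bar\beta$ is a confidence multiplier, and $\mathcal I_T$ measures cumulative model uncertainty. For a Gaussian process (GP) model with information gain $\gamma$, the bound contains the factor $N^{H/2}\gamma^{(H+1)/2}$. It therefore needs exponentially many rounds to become informative, including for the linear and squared exponential kernels.

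Gaussian noise is known to prevent compounding, because it smooths the value functions. But noise may be discrete, or may act on only some coordinates of the state. In this work we show that no smoothness of the noise is needed. The reason is that a model error which the noise fails to hide is also an error which the data reveal. The challenge is to turn this observation into a regret bound, since the set of hidden errors need not be convex. For noise concentrated near a grid, it consists of small neighborhoods of grid points.

### 1.1 Related Work

*General noise.* Osband and Van Roy (2014) and Chowdhury and Gopalan (2019) obtain single-agent bounds proportional to the Lipschitz constant of the future value, which can be exponential in $H$. Curi et al. (2020) introduced the analysis behind (1). Sukhija et al. (2025) remove the $H$-th power of the information gain from that bound. To our knowledge, all previous analyses of this model under general sub-Gaussian noise pay the Lipschitz constant of the value function. Maran et al. (2024) show that exponential dependence is necessary for unrestricted Lipschitz dynamics.

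*Regular noise.* For Gaussian noise, Kakade et al. (2020) prove the single-agent bound $\tilde O(\sqrt{\gamma(\gamma+p+H)H^3T})$. Polynomial bounds also exist for posterior sampling under Gaussian or similarly regular noise (Fan and Ming, 2021; Flynn et al., 2026), and for smooth exponential families (Li et al., 2022). Mavroforas and Roosta (2026) study GP models in games with Gaussian transitions.

*General function approximation.* Wang et al. (2024) bound regret through a Hellinger eluder dimension, and Xiong et al. (2023) treat games through a decoupling coefficient. Applying such results requires a bound on the complexity measure, and we know of none for an arbitrary noise law. Our Lemma 3 provides a bound of this kind. The sums of cosines in that lemma also arise, offline and on finite groups, in Cayley graph sparsification (Basu et al., 2026).

### 1.2 Our contributions

We prove a regret bound in which the exponential factor of (1) appears only inside a log-determinant (Theorem 1). This gives polynomial dependence on $H$ for linear and squared exponential kernels under every noise law, together with a sample complexity guarantee (Theorem 2). We show that the linear-feature rate is optimal in $d$, $H$, $\Lambda$ and $T$, up to logarithms in $H$ and $T$ (Theorem 3). No sharper analysis of H-MARL can achieve it (Theorem 4). For general calibrated models we also improve (1), and show that an exponential factor must remain there (Propositions 1 and 2).

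## 2 Problem Setup

There are $N$ agents and a state space $\mathcal S\subseteq\mathbb R^p$. We write $z=(s,\mathbf a)\in\mathcal Z$ for a state and a joint action. An episode starts at a fixed $s_0$ and follows

$$
s_{h+1}=f(z_h)+w_h,\qquad h=0,\dots,H-1,
$$

where the $w_h$ are i.i.d. with law $\nu$. Agent $i$ has a reward function $r^i:\mathcal Z\to[0,1]$ and a class $\Pi^i$ of policies mapping states to actions.

Call $g:\mathcal Z\to\mathbb R^p$ *admissible* if, for each $z$, $g(z)+w\in\mathcal S$ almost surely. Let $V_g^i(\boldsymbol\pi)$ be the expectation of $\sum_{h<H}r^i(z_h)$ under the joint policy $\boldsymbol\pi$ and dynamics $g$. Set $V^i=V^i_f$.

**Def. 1 (CCE).** For a distribution $\mathcal P$ over joint policies, let

$$
\mathrm{Gap}^i(\mathcal P)=\sup_{\tilde\pi\in\Pi^i}\mathbb E_{\boldsymbol\pi\sim\mathcal P}\big[V^i(\tilde\pi,\pi^{-i})-V^i(\boldsymbol\pi)\big].
$$

We call $\mathcal P$ an $\epsilon$-coarse correlated equilibrium ($\epsilon$-CCE) if all $N$ gaps are at most $\epsilon$.

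**Model-based MA-RL.** The function $f$ is unknown. In round $t$, a central learner selects $\mathcal P_t$, draws $\boldsymbol\pi_t\sim\mathcal P_t$, and observes the $H$ transitions of one episode.

**Def. 2 (Dynamic regret).** $R^i(T)=\sum_{t=1}^T\mathrm{Gap}^i(\mathcal P_t)$.

This is the setting of Sessa et al., with rewards additionally normalized to $[0,1]$. The rewards and $\nu$ are known. H-MARL also needs $\nu$, to evaluate its optimistic values. We require no density, moment or tail condition on $\nu$. Suprema and selections are assumed measurable throughout.

**Assumption 1.** For a known function $f_0$ and a known kernel $k$ with reproducing kernel Hilbert space $\mathcal H_k$, we have $\|f-f_0\|_k\le B$. Here $\|u\|_k^2=\sum_{j=1}^p\|u_j\|_k^2$.

**Assumption 2.** The function $f$, the rewards and the policies are Lipschitz in the Euclidean norm, with known constants $L_f$, $L_r$ and $L_\pi$.

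We define

$$
\ell=\sqrt{1+NL_\pi^2},\qquad \Lambda=2+\ell\max\{L_f,L_r\},\qquad L_V=L_r\ell\sum_{j=0}^{H-1}(L_f\ell)^j\le\Lambda^H.
$$

Let $\mathcal F$ be the set of admissible $L_f$-Lipschitz functions $g$ with $\|g-f_0\|_k\le B$.

## 3 The D-MARL Algorithm

D-MARL keeps the optimistic equilibrium step of H-MARL and changes the set of plausible models.

### 3.1 Learning the transition model from dithered data

Set

$$
\lambda=\frac1{pT^2\Lambda^{2H}}.
$$

Number the observed transitions $(z_n,s_n')$ consecutively across episodes. The learner records $y_n=s_n'+\xi_n$, where the $\xi_n\sim\mathcal N(0,\lambda I)$ are independent. This dither does not affect the environment.

Let $q$ be the density of $w+\xi$. It is positive and, by Fact 1 below, satisfies

$$
q(y+x)\,q(y-x)\ge q(y)^2e^{-\|x\|^2/\lambda}\qquad\text{for all }x,y. \tag{2}
$$

Let $G-f_0$ have independent $\mathrm{GP}(0,k)$ coordinates. The learner predicts $y_n$ with the mixture density

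$$
\hat q_n(y)=\frac{\mathbb E_G\big[q(y-G(z_n))\prod_{m<n}q(y_m-G(z_m))\big]}{\mathbb E_G\big[\prod_{m<n}q(y_m-G(z_m))\big]}.
$$

With $K_t$ the kernel matrix of the first $tH$ inputs, put

$$
\Gamma_t=\tfrac12\log\det(I+K_t/\lambda),\qquad \alpha_t=\tfrac p2\Gamma_t+\tfrac14B^2+\log(2/\delta).
$$

Write $\mathsf h^2(a,b)=\frac12\int(\sqrt a-\sqrt b)^2$ for the squared Hellinger distance. The confidence set is

$$
\mathcal F_t=\Big\{g\in\mathcal F:\ \sum_{n\le tH}\mathsf h^2\big(\hat q_n,\,q(\cdot-g(z_n))\big)\le\alpha_t\Big\}.
$$

If it is empty, the algorithm uses $\mathcal F$ instead. Unlike a confidence band, $\mathcal F_t$ need not be convex.

### 3.2 Building optimistic value functions

Define

$$
\mathrm{UCB}_t^i(\boldsymbol\pi)=\sup_{g\in\mathcal F_t}V_g^i(\boldsymbol\pi),\qquad \mathrm{LCB}_t^i(\boldsymbol\pi)=\inf_{g\in\mathcal F_t}V_g^i(\boldsymbol\pi).
$$

> **Algorithm 1 (D-MARL).** For $t=1,\dots,T$:
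> 1. Compute a CCE $\mathcal P_t$ of the game with payoffs $\mathrm{UCB}^1_{t-1},\dots,\mathrm{UCB}^N_{t-1}$.
> 2. Play one episode with $\boldsymbol\pi_t\sim\mathcal P_t$.
> 3. Dither the new observations and form $\mathcal F_t$.

As in the analysis of H-MARL, we treat the optimistic values and the equilibrium computation as oracles.

### 3.3 Theoretical guarantees

The results of this section are proved in Appendix A.

**Theorem 1 (Dynamic regret bound).** *Let Assumptions 1 and 2 hold, and let $\nu$ be any probability law on $\mathbb R^p$. With probability at least $1-\delta$, D-MARL satisfies, for all agents $i$,*

$$
R^i(T)\le\mathcal B_T:=C\,H\sqrt{T\,(1+\Gamma_T)\big(p\Gamma_T+B^2+\log(2/\delta)\big)\log(2HT)},
$$

*where $C$ is a universal constant.*

*If $\nu$ itself has a positive density satisfying (2) for some $\lambda$, the same bound holds with that $\lambda$, without dithering and without any Lipschitz condition.*

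The Lipschitz constants now enter only through the regularizer of the information gain. For the two kernels highlighted by Sessa et al., that dependence is polylogarithmic. Below, $B$ is fixed and $\tilde O$ hides logarithms in $p,H,T,1/\delta$.

**Corollary 1.** *Let $\mathcal L=\log(1+HT/\lambda)=O(H\log\Lambda+\log(pT))$.*

*(a) If $k(z,z')=\langle\phi(z),\phi(z')\rangle$ with $\phi(z)\in\mathbb R^d$ and $\|\phi(z)\|\le1$, then $\Gamma_T\le d\mathcal L/2$, and*

$$
R^i(T)=\tilde O\big(\sqrt p\;dH^2\log\Lambda\,\sqrt T\big).
$$

*(b) If $k(z,z')=e^{-\|z-z'\|^2/2}$ on $\mathbb R^d$ and the visited inputs have norm at most $\varrho$, then $\Gamma_T\le(2\varrho^2+\mathcal L+2)^{d+1}$. For fixed $d$ and $\varrho$,*

$$
R^i(T)=\tilde O\big(H\,(H\log\Lambda)^{d+1}\sqrt T\big).
$$

In (a), visited features of norm up to $\Phi$ only replace $HT$ by $HT\Phi^2$ inside $\mathcal L$.

For isotropic Gaussian noise of fixed variance, the second part of Theorem 1 gives $\tilde O(\sqrt p\,dH\sqrt T)$. This is better than the bound of Kakade et al. (2020) in $H$, though it can be worse in $p$.

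If Step 1 returns only an $\epsilon_t$-CCE, the regret bound increases by $\sum_t\epsilon_t$. If it returns a product distribution, the theorem bounds the Nash gaps. The selection rule of Sessa et al. also gives an offline guarantee.

**Theorem 2 (Convergence to an $\epsilon$-CCE).** *Let $t^\star\le T$ minimize*

$$
\mathsf w_t=\max_i\mathbb E_{\boldsymbol\pi\sim\mathcal P_t}\big[\mathrm{UCB}^i_{t-1}(\boldsymbol\pi)-\mathrm{LCB}^i_{t-1}(\boldsymbol\pi)\big].
$$

*Under the conditions of Theorem 1, $\mathcal P_{t^\star}$ is a $(\mathcal B_T/T)$-CCE with probability at least $1-\delta$. In case (a), $\tilde O(pd^2H^4\log^2\Lambda/\epsilon^2)$ rounds therefore suffice for an $\epsilon$-CCE.*

### 3.4 General calibrated models

The bound (1) holds for any *calibrated* model. This is a sequence $(\mu_t,\sigma_t,\beta_t)$, computed from the data, such that with probability $1-\delta$ we have $|f-\mu_t|\le\beta_t\sigma_t$ coordinate-wise for all $t$ and all inputs. There, $\bar\beta=\max_t\beta_t$, and $\mathcal I_T$ is the largest possible value of $\sum_{t,h}\|\sigma_{t-1}(z_{t,h})\|^2$, where $z_{t,h}$ is the input at step $h$ of round $t$.

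Optimizing over Lipschitz models, in the spirit of Osband and Van Roy (2014), improves (1) in this generality too.

**Proposition 1.** *Let Assumption 2 hold. Run Algorithm 1 with $\mathcal F_t$ equal to the set of admissible $L_f$-Lipschitz functions in the calibrated band. With probability at least $1-2\delta$, for all $i$,*

$$
R^i(T)\le8\bar\beta L_V\sqrt{HT\mathcal I_T}+4H\log(1/\delta).
$$

*If Assumption 1 also holds, intersecting the two confidence sets gives both this bound and that of Theorem 1, with probability at least $1-3\delta$.*

This replaces $\bar\beta^HL_\sigma^H$ by a single factor $\bar\beta$, and needs no regularity of $\sigma_t$.

## 4 Lower Bounds

The following results, proved in Appendix B, use one agent. They extend to any $N$ by adding agents with a single action. The first shows that the factor $H\log\Lambda$ separating Corollary 1(a) from the Gaussian case is necessary.

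**Theorem 3 (Minimax lower bound).** *Let $H\ge8$ and $L\ge2$, and set*

$$
m=\left\lfloor\frac{(\lfloor H/2\rfloor-2)\lfloor\log_2L\rfloor}{\log_2(30\sqrt T)}\right\rfloor.
$$

*Suppose $1\le dm\le\sqrt T$. There is a family of instances of Corollary 1(a), differing only in $f$, with $p=3$, $B=1$, $\Lambda\le L+4$ and centered $O(1)$-sub-Gaussian noise, such that every algorithm has, on some instance,*

$$
\mathbb E R^1(T)\ge\frac{dmH\sqrt T}{720}=\Omega\Big(\frac{dH^2\log L\,\sqrt T}{\log(2T)}\Big).
$$

The next result shows that the change of algorithm is needed.

**Theorem 4 (Failure of confidence bands).** *For every $H\ge8$, there are two instances of Corollary 1(a), differing only in $f$, with $d=1$, $p=3$, $B=1$, $\Lambda\le6$ and centered $O(1)$-sub-Gaussian noise, with the following property. Run H-MARL for $T\le2^{H-7}$ rounds with any model that is calibrated on both instances. On the first instance, $R^1(T)\ge HT/16$ with probability at least $3/4-2\delta$.*

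On these instances, D-MARL has regret $\tilde O(H^2\sqrt T)$. Finally, calibration alone cannot replace Assumption 1.

**Proposition 2.** *For $H\ge4$ and $T\le2^{\lfloor H/2\rfloor-2}$, there is a family of instances with $\Lambda\le5$ and a common calibrated model such that every algorithm has, on some instance,*

$$
\mathbb ER^1(T)\ge2^{\lfloor H/2\rfloor-3}\,\bar\beta\sqrt{HT\mathcal I_T}.
$$

## 5 Conclusions

For linear and squared exponential models, equilibria can be learned with regret polynomial in the horizon under every known additive noise law. For linear features in fixed state dimension, our rate is minimax optimal up to logarithms, in the range covered by Theorem 3.

The guarantees are statistical, and we give no efficient implementation. They remain exponential in $H$ under irregular noise for kernels, such as Matérn, whose information gain is polynomial in $1/\lambda$. We do not treat unknown noise laws or determine the optimal dependence on $p$.

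## A Proof of Theorems 1 and 2

The proof uses three lemmas. The first controls the past Hellinger error of every plausible model. The second bounds its value error by its Hellinger error in the next episode. The third, which is the main new step, relates these two Hellinger errors.

Define $D(x)=\mathsf h^2(q,q(\cdot-x))\in[0,1]$.

**Fact 1.** *The dithered density satisfies (2). For any density satisfying (2), there is a probability measure $\mathfrak m$ on $\mathbb R^p$ such that*

$$
D(x)=\int(1-\cos\langle\omega,x\rangle)\,\mathfrak m(d\omega),\qquad \int\omega\omega^\top\mathfrak m(d\omega)\preceq\frac I{4\lambda}. \tag{3}
$$

*Proof.* Every translate of the $\mathcal N(0,\lambda I)$ density satisfies (2) with equality. By Cauchy–Schwarz, mixtures of these translates satisfy (2).

Take $\mathfrak m$ with density $|\widehat{\sqrt q}|^2$, using the unitary Fourier transform. Plancherel's theorem gives the identity in (3). By (2),

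$$
1-D(x)=\int\sqrt{q(y+x/2)\,q(y-x/2)}\,dy\ge e^{-\|x\|^2/(8\lambda)}.
$$

Thus $D(\varepsilon x)/\varepsilon^2\le\|x\|^2/(8\lambda)$. Letting $\varepsilon\to0$ and applying Fatou's lemma gives the second claim. ∎

Integrating the square root of (2) over $x$ also shows that $q$ is bounded, so $\hat q_n$ is well defined.

Given the inputs of the first $t$ rounds, let $E_t\subseteq\mathcal H_k$ be the span of the functions $k(z_n,\cdot)$. It is a finite-dimensional Euclidean space. Orthogonal projection onto $E_t$ preserves values at these inputs and does not increase norms. A standard Gaussian element of $E_t$ has the $\mathrm{GP}(0,k)$ law at these inputs. Gaussian integration gives

$$
\int_{E_t}\exp\Big(-\tfrac12\|v\|_k^2-\tfrac1{2\lambda}\sum_{n\le tH}v(z_n)^2\Big)dv=e^{-\Gamma_t}\int_{E_t}e^{-\|v\|_k^2/2}\,dv. \tag{4}
$$

### A.1 Confidence Lemma

We combine three known ideas: log-loss bounds for GP mixtures (Seeger et al., 2008), their conversion to Hellinger error (Foster et al., 2021), and confidence sets centered at an online predictor (Abbasi-Yadkori et al., 2012).

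**Lemma 1.** *With probability at least $1-\delta/2$, for all $t$ we have $f\in\mathcal F_t$ and*

$$
\sum_{n\le tH}D\big(g(z_n)-f(z_n)\big)\le4\alpha_t\qquad\text{for all }g\in\mathcal F_t.
$$

*Proof.* Conditionally on the history up to and including $z_n$, the variable $y_n$ has density $q_n=q(\cdot-f(z_n))$. The conditional mean of $\sqrt{\hat q_n(y_n)/q_n(y_n)}$ is $1-\mathsf h^2(\hat q_n,q_n)$. Hence

$$
\prod_{m\le n}\sqrt{\hat q_m(y_m)/q_m(y_m)}\;e^{\mathsf h^2(\hat q_m,q_m)}
$$

is a nonnegative supermartingale. The product of the $\hat q_m(y_m)$ telescopes. By Ville's inequality, with probability $1-\delta/2$, for all $t$,

$$
\sum_{n\le tH}\mathsf h^2(\hat q_n,q_n)\le\frac12\log\frac{\prod_{n\le tH}q_n(y_n)}{\mathbb E_G\prod_{n\le tH}q(y_n-G(z_n))}+\log\frac2\delta. \tag{5}
$$

We bound this ratio for every realization of the data. On $E_t^p$, define

$$
Q(u)=e^{-\|u\|_k^2/2}\prod_{n\le tH}q\big(y_n-f_0(z_n)-u(z_n)\big).
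$$

Let $u_f$ be the projection of $f-f_0$. By the AM–GM inequality and (2),

$$
\frac{Q(u_f+u)+Q(u_f-u)}2\ge Q(u_f)\exp\Big(-\tfrac12\|u\|_k^2-\tfrac1{2\lambda}\sum_n\|u(z_n)\|^2\Big).
$$

Integrate over $u$ and apply (4) to each coordinate. This gives

$$
\mathbb E_G\prod_nq(y_n-G(z_n))\ge e^{-p\Gamma_t}Q(u_f)\ge e^{-p\Gamma_t-B^2/2}\prod_nq_n(y_n).
$$

The right side of (5) is therefore at most $\alpha_t$, so $f\in\mathcal F_t$. The second claim follows from $\mathsf h^2(a,b)\le2\mathsf h^2(a,\hat q_n)+2\mathsf h^2(b,\hat q_n)$. ∎

### A.2 Bounding value errors via Hellinger distances

The next lemma adapts the variance argument of Wang et al. (2024). Kakade et al. (2020) also use a stopping time in their simulation lemma. Here $D$ refers to the dithered noise, while the trajectory follows the true, undithered system.

**Lemma 2.** *Fix $g\in\mathcal F$, an agent $i$ and a joint policy $\boldsymbol\pi$. Along a true trajectory, let $D_h=D(g(z_h)-f(z_h))$ and $u=\mathbb E\min\{1,\sum_{h<H}D_h\}$. Then*

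$$
|V_g^i(\boldsymbol\pi)-V^i(\boldsymbol\pi)|\le H\big(16\sqrt u+10/T\big).
$$

*Proof.* Let $W_h(s)$ be the expected reward from step $h$ onwards under $g$, divided by $H$. The map $s\mapsto(s,\boldsymbol\pi(s))$ is $\ell$-Lipschitz, so

$$
\mathrm{Lip}(W_h)\le L_r\ell/H+L_f\ell\,\mathrm{Lip}(W_{h+1}).
$$

Hence $\mathrm{Lip}(W_h)\le L_V/H$. By McShane's theorem and clipping, extend $W_h$ to a $[0,1]$-valued function on $\mathbb R^p$ with the same constant. For any random vector $S$,

$$
\|W_h(S+\xi)-W_h(S)\|_{L^2}\le\frac{L_V\sqrt{p\lambda}}H\le\eta:=\frac1{HT}. \tag{6}
$$

This is the only use of Assumption 2. Without dithering, (6) is trivial for any $[0,1]$-valued extension.

Along the true trajectory, put

$$
X_h=\frac1H\sum_{j<h}r^i(z_j)+W_h(s_h)\in[0,1].
$$

Then $X_0=V^i_g(\boldsymbol\pi)/H$ and $\mathbb EX_H=V^i(\boldsymbol\pi)/H$. Write $\mathbb E_h$ for conditioning on $s_0,\dots,s_h$. Let $\mathsf v_h$ be the conditional variance of $X_{h+1}$, and let

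$$
e_h=X_h-\mathbb E_hX_{h+1}=\mathbb E_w\big[W_{h+1}(g(z_h)+w)-W_{h+1}(f(z_h)+w)\big].
$$

*One step.* Condition on $s_0,\dots,s_h$. Let $a$ and $b$ be the densities of $f(z_h)+w+\xi$ and $g(z_h)+w+\xi$. Let $U=W_{h+1}-\mathbb E_hW_{h+1}(s_{h+1})$, so that $|U|\le1$. By (6),

$$
|e_h|\le2\eta+\Big|\int U(b-a)\Big|,\qquad \Big(\int U^2a\Big)^{1/2}\le\sqrt{\mathsf v_h}+\eta.
$$

Write $b-a=2\sqrt a(\sqrt b-\sqrt a)+(\sqrt b-\sqrt a)^2$. Since $\int(\sqrt b-\sqrt a)^2=2D_h\le2$, Cauchy–Schwarz gives

$$
|e_h|\le5\eta+\sqrt{8\mathsf v_hD_h}+2D_h. \tag{7}
$$

*Summing the steps.* Let $\tau$ be the first $h<H$ with $D_0+\dots+D_h>1$, and let $\tau=H$ if there is none. This is a stopping time, with $\mathbb P(\tau<H)\le u$ and $\mathbb E\sum_{h<\tau}D_h\le u$. Setting $A=\mathbb E\sum_{h<\tau}|e_h|$, we have

$$
|X_0-\mathbb EX_H|\le A+\mathbb P(\tau<H). \tag{8}
$$

Also,

$$
\mathbb E_h(X_{h+1}-\tfrac12)^2=\mathsf v_h+(X_h-\tfrac12-e_h)^2\ge\mathsf v_h+(X_h-\tfrac12)^2-|e_h|.
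$$

Summing up to $\tau$ yields $\mathbb E\sum_{h<\tau}\mathsf v_h\le\frac14+A$. By (7) and Cauchy–Schwarz,

$$
A\le\frac5T+\sqrt{8u(\tfrac14+A)}+2u\le\frac5T+\sqrt{2u}+\frac A2+6u.
$$

Thus $A+u\le10/T+2\sqrt{2u}+13u\le10/T+16\sqrt u$. Inserting this in (8) completes the proof. ∎

### A.3 A potential lemma for periodic losses

The elliptical potential lemma does not apply, because $D$ need not be comparable to a quadratic. By (3), however, it is a mixture of periodic losses. For $v\in\mathcal H_k$, define

$$
c_t(v)=\sum_{h<H}\big(1-\cos v(z_{t,h})\big),\qquad \Psi_t(v)=1+\frac\lambda2\|v\|_k^2+\sum_{s<t}c_s(v),
$$

and let $\kappa_t=\sup_{v\in\mathcal H_k}c_t(v)/\Psi_t(v)$.

**Lemma 3.** *For every sequence of inputs,*

$$
\sum_{t=1}^T\min\{1,\kappa_t\}\le24\,\Gamma_T\log_2(4HT)+2.
$$

The proof replaces the usual determinant by a family of partition functions. The symmetrization in (11) is familiar from Gaussian measures on lattices (Banaszczyk, 1993).

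*Proof.* By projection, we may restrict the supremum to $E=E_T$. For $\theta\ge1$, put

$$
Z_t(\theta)=\int_Ee^{-\Psi_t(x)/\theta}dx,\qquad a_t(\theta)=\log\frac{Z_t(\theta)}{Z_{t+1}(\theta)}\ge0.
$$

Use $1-\cos y\le y^2/2$, rescale $x$ by $\sqrt{\theta/\lambda}$, and apply (4). This gives $Z_{T+1}(\theta)\ge e^{-\Gamma_T}Z_1(\theta)$, that is,

$$
\sum_{t\le T}a_t(\theta)\le\Gamma_T. \tag{9}
$$

We claim that

$$
\Psi_t(v)\le\theta\quad\Longrightarrow\quad1-e^{-c_t(v)/\theta}\le8a_t(\theta). \tag{10}
$$

Let $\rho=e^{-\Psi_t/\theta}/Z_t(\theta)$ and $F=1-e^{-c_t/\theta}$. Then $\int F\rho=1-e^{-a_t(\theta)}\le a_t(\theta)$.

For real $y,y'$,

$$
2-\cos(y+y')-\cos(y-y')=2-2\cos y\cos y'\le2(1-\cos y)+2(1-\cos y').
$$

With the parallelogram law, this gives $\Psi_t(x+v)+\Psi_t(x-v)\le2\Psi_t(x)+2\Psi_t(v)$. So if $\Psi_t(v)\le\theta$,

$$
\rho(x)\le e\sqrt{\rho(x+v)\,\rho(x-v)}\qquad\text{for all }x\in E. \tag{11}
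$$

Next, $1-\cos y=2\sin^2(y/2)$ and $|\sin|$ is subadditive. Hence $c_t(v)\le2c_t(x)+2c_t(x\pm v)$ for either sign. The map $y\mapsto1-e^{-y}$ is increasing and subadditive on $[0,\infty)$, so $F$ satisfies the same two inequalities. Consequently,

$$
F(v)\le2F(x)+2\sqrt{F(x+v)F(x-v)}.
$$

Integrate against $\rho$. By (11), Cauchy–Schwarz and translation invariance,

$$
F(v)\le2\int F\rho+2e\int\sqrt{(F\rho)(x+v)\,(F\rho)(x-v)}\,dx\le(2+2e)\int F\rho.
$$

This proves (10).

Now let $\Theta=\{2^j:0\le j\le\lceil\log_2(HT)\rceil\}$, and fix $v$. If $\Psi_t(v)>HT$, then $c_t(v)/\Psi_t(v)\le2/T$. Otherwise, choose $\theta\in\Theta$ with $\Psi_t(v)\le\theta\le2\Psi_t(v)$.

- If $a_t(\theta)\le1/16$, use (10) and the bound $-\log(1-y)\le3y/2$ on $[0,1/2]$. They give $c_t(v)\le12\theta a_t(\theta)\le24a_t(\theta)\Psi_t(v)$.
- If $a_t(\theta)>1/16$, then $24a_t(\theta)>1$.

Taking the supremum over $v$,

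$$
\min\{1,\kappa_t\}\le\frac2T+24\sum_{\theta\in\Theta}a_t(\theta).
$$

Sum over $t$, and use (9) and $|\Theta|\le\log_2(4HT)$. ∎

### A.4 Proof of Theorem 1

Define

$$
Y_t=\min\Big\{1,\ \sup_{g\in\mathcal F_{t-1}}\sum_{h<H}D\big(g(z_{t,h})-f(z_{t,h})\big)\Big\}.
$$

Let $\bar Y_t$ be its conditional expectation given the first $t-1$ rounds. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(\bar Y_s/2-Y_s)$ is a supermartingale. With probability at least $1-\delta/2$, therefore,

$$
\sum_t\bar Y_t\le2\sum_tY_t+2\log(2/\delta). \tag{12}
$$

We work on the intersection of this event and that of Lemma 1.

*Bounding $Y_t$.* Take $g\in\mathcal F_{t-1}$ and put $\Delta=g-f$, so that $\|\Delta\|_k\le2B$. For each $\omega\in\mathbb R^p$, the function $v_\omega=\langle\omega,\Delta\rangle$ lies in $\mathcal H_k$ and satisfies $c_t(v_\omega)\le\kappa_t\Psi_t(v_\omega)$. By (3),

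$$
\int\|v_\omega\|_k^2\,\mathfrak m(d\omega)\le\frac{\|\Delta\|_k^2}{4\lambda}\le\frac{B^2}\lambda.
$$

Integrating the inequality for $v_\omega$ against $\mathfrak m$ and using Lemma 1 gives

$$
\sum_hD(\Delta(z_{t,h}))\le\kappa_t\Big(1+\frac{B^2}2+\sum_{s<t}\sum_hD(\Delta(z_{s,h}))\Big)\le\kappa_t\Big(1+\frac{B^2}2+4\alpha_T\Big).
$$

The last factor is at least one. Lemma 3 thus yields

$$
\sum_tY_t\le\Big(1+\frac{B^2}2+4\alpha_T\Big)\big(24\Gamma_T\log_2(4HT)+2\big). \tag{13}
$$

*Bounding the widths.* Apply Lemma 2 to every $g\in\mathcal F_{t-1}$, and then Jensen's inequality over $\boldsymbol\pi_t$. This gives $\mathsf w_t\le2H(16\sqrt{\bar Y_t}+10/T)$. By Cauchy–Schwarz, (12) and (13),

$$
\sum_t\mathsf w_t\le32H\sqrt{T\sum\nolimits_t\bar Y_t}+20H\le\mathcal B_T. \tag{14}
$$

*Optimism.* This step is that of Sessa et al. Since $f\in\mathcal F_{t-1}$ and $\mathcal P_t$ is a CCE of the optimistic game, every deviation $\tilde\pi\in\Pi^i$ satisfies

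$$
\mathbb E_{\mathcal P_t}V^i(\tilde\pi,\pi^{-i})\le\mathbb E_{\mathcal P_t}\mathrm{UCB}^i_{t-1}(\tilde\pi,\pi^{-i})\le\mathbb E_{\mathcal P_t}\mathrm{UCB}^i_{t-1}(\boldsymbol\pi)\le\mathbb E_{\mathcal P_t}V^i(\boldsymbol\pi)+\mathsf w_t.
$$

So $\mathrm{Gap}^i(\mathcal P_t)\le\mathsf w_t$, and (14) proves the bound. An $\epsilon_t$-CCE adds $\epsilon_t$ in the middle inequality.

The argument used the dither and the Lipschitz conditions only through (2) and (6). This proves the second part of the theorem as well. ∎

### A.5 Proof of Theorem 2 and Corollary 1

On the same event, $\mathrm{Gap}^i(\mathcal P_{t^\star})\le\mathsf w_{t^\star}\le\mathcal B_T/T$ by (14). It remains to bound $\Gamma_T$.

In case (a), $K_T$ has rank at most $d$ and eigenvalues at most $HT$. Hence $2\Gamma_T\le d\mathcal L$.

In case (b), split the series

$$
k(z,z')=e^{-\|z\|^2/2}e^{-\|z'\|^2/2}\sum_{j\ge0}\frac{\langle z,z'\rangle^j}{j!}
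$$

after degree $J=\lceil2\varrho^2+\mathcal L\rceil$. This writes $K_T=K'+K''$ with both matrices positive semidefinite. The matrix $K'$ has rank at most $(J+1)^d$ and eigenvalues at most $HT$. A diagonal entry of $K''$ equals

$$
\mathbb P\big(\mathrm{Poisson}(\|z\|^2)>J\big)\le e^{2\varrho^2-J}\le\lambda/(HT).
$$

Therefore

$$
2\Gamma_T\le\log\det(I+K'/\lambda)+\operatorname{tr}(K'')/\lambda\le(J+1)^d\mathcal L+1\le(J+1)^{d+1}.\qquad∎
$$

### A.6 Proof of Proposition 1

On the calibration event, $f$ and every $g\in\mathcal F_{t-1}$ lie in the same band. In the notation of Lemma 2,

$$
|e_h|\le x_h:=2\beta_{t-1}L_V\|\sigma_{t-1}(z_h)\|/H.
$$

Define $\tau$ using $x_h$ in place of $D_h$. Then (8) bounds the value error by $2H\,\mathbb E\min\{1,\sum_hx_h\}$.

Let $Y_t'$ be this minimum on the trajectory of round $t$, and let $\bar Y'_t$ be its conditional mean. Optimism gives $R^i(T)\le2H\sum_t\bar Y'_t$. As in (12), with probability $1-\delta$ we have $\sum_t\bar Y_t'\le2\sum_tY_t'+2\log(1/\delta)$. By Cauchy–Schwarz,

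$$
\sum_tY'_t\le\frac{2\bar\beta L_V}H\sqrt{HT\mathcal I_T}.
$$

Combining these inequalities proves the bound. Both regret proofs remain valid when the confidence set is replaced by a subset containing $f$, which gives the last claim. ∎

## B Proofs for Section 4

### B.1 A system that reads fine digits

As in Maran et al. (2024), expanding dynamics will amplify a small signal. Here the signal is carried by a fine oscillation in the noise density.

Write $\|x\|_{\mathbb T}$ for the distance from $x$ to $\mathbb Z$, and let $J=\lfloor H/2\rfloor-2$. Choose integers $L_2,\dots,L_{J+1}\in[1,L]$, and let $M$ be their product. Let $w$ have density

$$
q_M(w)\propto e^{-w^2/2}\,(2+\cos2\pi Mw).
$$

This density is even and at most three times the standard normal density. So $w$ is centered and $O(1)$-sub-Gaussian.

The state is $(c,x,y)\in\{0,\dots,H\}\times\mathbb R\times[0,\frac12]$ and starts at zero. Actions lie in the unit ball of $\mathbb R^d$, and policies are constant. For an unknown $\vartheta$ with $\|\vartheta\|\le1$, the dynamics are

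$$
c'=\min\{c+1,H\},\qquad x'=\mathbb 1\{c=0\}\langle\vartheta,a\rangle+w,\qquad y'=\begin{cases}\|x-\frac1{4M}\|_{\mathbb T}&c=1,\\ \|L_cy\|_{\mathbb T}&2\le c\le J+1,\\ y&\text{otherwise.}\end{cases}
$$

The reward is

$$
r=\tfrac12+\tfrac12\mathbb 1\{c\ge J+2\}\cos2\pi y. \tag{15}
$$

Assumption 1 holds with $\phi(z)=\mathbb 1\{c=0\}a$ and $B=1$. Inputs with different $c$ are at distance at least one, so the coordinates of $f$ are $1$-, $1$- and $L$-Lipschitz. Thus $L_f\le L+1$, $L_r\le4$ and $L_\pi=0$, which gives $\Lambda\le L+4$.

**Lemma 4.** *The value of action $a$ is*

$$
V(a)=\frac H2+\chi\sin\big(2\pi M\langle\vartheta,a\rangle\big),
$$

*where $\chi\ge H/16$ depends on neither $a$ nor $\vartheta$. The Kullback–Leibler divergence between the laws of an episode under $\vartheta$ and $\vartheta'$ is at most*

$$
x^2/2+2\pi^2\|Mx\|_{\mathbb T}^2,\qquad x=\langle\vartheta'-\vartheta,a\rangle. \tag{16}
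$$

*Proof.* For an integer $j$, we have $\|j\|x\|_{\mathbb T}\|_{\mathbb T}=\|jx\|_{\mathbb T}$. Hence, for $h\ge J+2$, $y_h=\|Mx_1-\frac14\|_{\mathbb T}$ and $\cos2\pi y_h=\sin2\pi Mx_1$. By symmetry of $w$, the formula for $V$ holds with $\chi=\frac12\lceil H/2\rceil\,\mathbb E\cos2\pi Mw$. With $\varepsilon=e^{-2\pi^2M^2}$,

$$
\mathbb E\cos2\pi Mw=\frac{2\varepsilon+(1+\varepsilon^4)/2}{2+\varepsilon}\ge\frac14.
$$

Given $a$ and $x_1$, the law of the rest of the episode does not depend on $\vartheta$. Let $\psi(w)=\log(2+\cos2\pi Mw)$. By symmetry, the divergence equals

$$
x^2/2+\tfrac12\mathbb E\big[2\psi(w)-\psi(w+x)-\psi(w-x)\big].
$$

Since $\psi$ has period $1/M$, we may replace $x$ by $\|Mx\|_{\mathbb T}/M$ inside the expectation. Moreover $|\psi''|\le4\pi^2M^2$, because $|1+2v|\le(2+v)^2$ for $v\in[-1,1]$. Taylor's theorem gives (16). ∎

### B.2 Proof of Theorem 3

We encode a linear bandit of dimension $n=dm$ in the digits of $d$ parameters. We then use the standard coordinate-wise testing argument for linear bandits (cf. Dani et al., 2008).

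Let $b$ be the power of two in $[15\sqrt T,30\sqrt T)$, so that $b\ge15n$. Take $M=b^m$. This is a power of two not exceeding $2^{J\lfloor\log_2L\rfloor}$, so it factors as required in B.1.

For $u,u^\star\in\{\pm1\}^{d\times m}$, define the actions and the parameters by

$$
a(u)_j=\sum_{l=1}^mu_{jl}\,b^{-l},\qquad \vartheta(u^\star)_j=\sum_{l=1}^mu^\star_{jl}\,b^{l-m-1}.
$$

Both have norm at most $\sqrt d/(b-1)\le1$, and $a(\cdot)$ is injective.

*Cost of a wrong digit.* We have

$$
M\langle\vartheta(u^\star),a(u)\rangle=\sum_{j,l,l'}u^\star_{jl}\,u_{jl'}\,b^{l-l'-1}\equiv\frac{\langle u^\star,u\rangle+\zeta}b\pmod 1.
$$

Indeed, the terms with $l>l'$ are integers, and those with $l<l'$ contribute $\zeta/b$ with $|\zeta|\le n/(b-1)\le\frac12$.

The resulting angle $2\pi(\langle u^\star,u\rangle+\zeta)/b$ lies in $[-\pi/5,\pi/5]$, where the sine has slope at least $\frac12$. Suppose $u$ differs from $u^\star$ in $s\ge1$ entries. Then $\langle u^\star,u\rangle+\zeta$ is smaller than its value at $u=u^\star$ by at least $2s-1\ge s$. Lemma 4 gives

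$$
V(a(u^\star))-V(a(u))\ge\frac H{16}\cdot\frac12\cdot\frac{2\pi s}b\ge\frac{Hs}{6b}. \tag{17}
$$

*Information about a digit.* Flipping $u^\star_{jl}$ changes $\langle\vartheta,a(u)\rangle$ by $x=\pm2b^{l-m-1}a(u)_j$. We have $|x|\le1/b$. After discarding the integer terms of $Mx$, we also have $\|Mx\|_{\mathbb T}\le2/(b-1)$.

By (16) and $b\ge15$, each episode contributes divergence at most $100/b^2$. By the chain rule, the whole interaction has divergence at most $100T/b^2<\frac12$. Pinsker's inequality bounds the total variation distance by $\frac12$.

Now draw $u^\star$ uniformly. In each round, each entry of the played $u$ then differs from that of $u^\star$ with probability at least $\frac14$. By (17), the average expected regret is at least

$$
T\cdot\frac n4\cdot\frac H{6b}\ge\frac{nH\sqrt T}{720}.\qquad∎
$$

### B.3 Proof of Theorem 4

Use the system of B.1 with $d=1$, $L=2$, $M=2^J$ and actions $\{0,1\}$. Multiply the second term of the reward (15) by $a$. Action $0$ now has value $H/2$ under any dynamics, and action $1$ has the value given in Lemma 4.

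Let $f_-$ and $f_+$ correspond to $\vartheta=-1/(4M)$ and $\vartheta=3/(4M)$. Under both, action $1$ has value $H/2-\chi$. Their average corresponds to $\vartheta=1/(4M)$, under which action $1$ has value $H/2+\chi$.

H-MARL maximizes the value over all transition functions in the band. A band containing $f_-$ and $f_+$ also contains their average. Whenever this happens, H-MARL plays action $1$ and loses $\chi\ge H/16$.

Let $\mathcal E_\pm$ be the event that the bands used in all $T$ rounds contain $f_\pm$. Calibration gives $\mathbb P_\pm(\mathcal E_\pm)\ge1-\delta$. The two parameters differ by $1/M$, so (16) bounds the divergence between $\mathbb P_-$ and $\mathbb P_+$ by $T/(2M^2)$. Since $T\le2^{H-7}\le M^2/4$, their total variation distance is at most $\frac14$. Hence

$$
\mathbb P_-(\mathcal E_-\cap\mathcal E_+)\ge\tfrac34-2\delta.\qquad∎
$$

### B.4 Proof of Proposition 2

Let $\varepsilon=2^{1-\lfloor H/2\rfloor}$. Take $\mathcal S=[0,1]$, $s_0=0$, actions $\{\varepsilon,2\varepsilon,\dots,1\}$, constant policies, no noise, and reward $r(s,a)=s$. For an unknown action $a^\star$, let

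$$
f(s,a)=\min\{1,\ 2s+\varepsilon\mathbb 1\{a=a^\star\}\}.
$$

This function is $\sqrt5$-Lipschitz. The model $\mu_t=\min\{1,2s\}$, $\sigma_t=\varepsilon$, $\beta_t=1$ is calibrated, with $\mathcal I_T=HT\varepsilon^2$.

Under $a^\star$, the state equals one from step $\lfloor H/2\rfloor$ onwards, so the value is at least $H/2$. Under any other action, the state stays at zero. If $a^\star$ is uniform and $T\le1/(2\varepsilon)$, any algorithm misses it in all $T$ rounds with probability at least $\frac12$. Its expected regret is therefore at least

$$
\frac{HT}4=\frac{\sqrt{HT\mathcal I_T}}{4\varepsilon}=2^{\lfloor H/2\rfloor-3}\,\bar\beta\sqrt{HT\mathcal I_T}.\qquad∎
$$
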